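# The Configuration LP for 3-Dimensional Strip Packing Has Integrality Gap at Least 6/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Three dimensional strip packing asks for a packing of boxes, without rotations, over a unit square base so that the total height is as small as possible. Its configuration LP is the relaxation in which boxes may be cut into horizontal slices. Bansal and Sviridenko gave an asymptotic 1.69-approximation for the problem. They observed that the randomized rounding of configuration LPs, which improves such ratios for bin packing, does not appear to carry over.

We give an example in which it fails. The LP has asymptotic integrality gap at least $6/5$, on instances for which the bin packing analysis would predict at most $1+\ln(6/5)$. The best earlier lower bound known to us is $1+1/2196$, assuming $P\ne NP$.

For boxes of width at most $1/m$, the Harmonic algorithm has ratio at most $1+1/m$. We show that the gap is at least $1+1/(2m+1)$ for every $m\ge2$. For every $\epsilon>0$ and all sufficiently large $m$, it is also NP-hard to achieve the asymptotic ratio $1+(1-\epsilon)/(2m)$. Finally, the *tall not sliced* property, which is almost free for Harmonic heights in two dimensions, can cost a factor of $7/6$ in three.

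## 1 Introduction

An instance of the three dimensional (3D) strip packing problem is a set $I$ of boxes, called items, whose depths, widths and heights are at most 1. They must be translated to non-overlapping positions in a strip with a unit square base, and the objective is the height used. If all heights equal 1, this is 2D bin packing. One may also read the height as time. Each item is then a job that needs a rectangular part of a square machine and cannot be interrupted.

We are interested in instances whose optimum is large. The asymptotic approximation ratio of an algorithm $A$ and the asymptotic integrality gap of a relaxation LP are, respectively,
$$
\lim_{t\to\infty}\ \sup_{I:\ \mathrm{Opt}(I)\ge t}\frac{A(I)}{\mathrm{Opt}(I)}
\qquad\text{and}\qquad
\lim_{t\to\infty}\ \sup_{I:\ \mathrm{LP}(I)\ge t}\frac{\mathrm{Opt}(I)}{\mathrm{LP}(I)} .
$$
The natural relaxation is the configuration LP, which allows jobs to be interrupted. Its gap limits every algorithm that is analyzed against a sliced optimal packing.

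For 2D strip packing, Kenyon and Rémila [16] showed that slicing gains nothing asymptotically. The same holds in 3D when all bases are squares, by the work of Han, Iwama and Zhang [11]. For general 3D instances, Jansen and Solis-Oba [14] obtained the ratio $2+\epsilon$. Bansal and Sviridenko [6] and Han et al. [11] lowered it to the Harmonic constant $T_\infty\approx1.691$, extending Caprara's algorithm [7] for 2D bin packing. The best published ratio is $3/2+\epsilon$, due to Jansen and Prädel [13].

For 2D bin packing one can do better. The Round-and-Approx method of Bansal, Caprara and Sviridenko [3] samples bins from the configuration LP and turns a suitable $\rho$-approximation into a $(1+\ln\rho)$-approximation. Bansal and Khan [5] showed that it applies to algorithms that round the items to a constant number of types, and obtained the ratio $1.406$. The concluding remarks of [6] point out that this method does not seem to extend to strip packing.

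Lower bounds are much weaker. Bansal, Correa, Kenyon and Sviridenko [4] ruled out an asymptotic approximation scheme for 2D bin packing unless $P=NP$. Chlebík and Chlebíková [8] made the bound explicit, namely $1+1/2196$. The LP for 2D bin packing can be approximated arbitrarily well [2], so this number also bounds the integrality gap from below unless $P=NP$. We know of no better published bound on the gap for 3D strip packing. The bound of $4/3$ in [5] concerns a different restriction, that of rounding to a constant number of types.

In this paper we prove three results.

- **The gap.** The configuration LP for 3D strip packing has asymptotic gap at least $6/5$ (Theorem 8). Our instances can be rounded to six types at a loss of $6/5$, so the Round-and-Approx bound $1+\ln\rho$ is false for this LP.
- **Narrow items.** When all widths are at most $1/m$, the Harmonic algorithm exceeds the optimum by a fraction of at most $1/m$. We show that this excess can at best be roughly halved. The gap is at least $1+1/(2m+1)$ for all $m\ge2$ (Theorem 10). For large $m$, the ratio $1+(1-\epsilon)/(2m)$ is NP-hard to achieve by any method (Theorem 13).
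- **From strips to bins.** In two dimensions, items with unit fraction heights have an almost optimal strip packing in which no tall item crosses an integer height [6]. In three dimensions this requirement can cost a factor of $7/6$, even if all heights are $1$ or $1/2$ (Theorem 4).

Two geometric ingredients come from earlier work. Complementary pairs of rectangles were used to encode numbers in [4], and nested pinwheels were used in [5]. Our main new idea is to combine such bases with unequal heights. A sliced solution can place each tall item next to many others, while in a packing only linearly many pairs of tall items meet.

Section 2 contains the preliminaries. Section 3 treats the passage from strips to bins, which is the simplest use of unequal heights. Section 4 proves the gap of $6/5$, and Section 5 deals with narrow items.

## 2 Notation and Preliminaries

Item $i$ has depth $x_i$, width $y_i$ and height $z_i$. Its *base* is the rectangle $(x_i,y_i)$. We write $z(I)=\sum_{i\in I}z_i$. As in [6], $\mathrm{Opt}_{(1,1,\infty)}(I)$ is the optimum strip height and $\mathrm{Opt}_{(1,1,1)}(I)$ is the optimum number of unit cubes. For a set of rectangles, $\mathrm{Opt}_{(1,1)}$ is the optimum number of unit squares.

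**The configuration LP:** A *configuration* is a set of items whose bases fit together in the unit square. We define
$$
\mathrm{LP}(I)=\min\Big\{\sum_C\lambda_C\ :\ \sum_{C\ni i}\lambda_C\ge z_i\ \text{ for all } i\in I,\quad \lambda\ge0\Big\}.
$$
For unit heights this is the set covering LP of [3]. A configuration contains each item at most once. Allowing two slices of one item to lie side by side only weakens the relaxation, so our lower bounds hold for that variant too.

**Cross-sections:** An item whose bottom is at height $b$ occupies the heights $[b,b+z_i)$. The *cross-section* $S(h)$ of a packing is the set of items that occupy height $h$. Every cross-section is a configuration, and $\int|S(h)|\,dh=z(I)$.

In each of our instances a configuration has at most $2k$ items, for some $k\ge2$. We call it *full* if it has exactly $2k$. If a packing has height $H$ and the heights with a full cross-section have measure $f$, then
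$$
z(I)\le(2k-1)H+f. \tag{1}
$$

**Lemma 1** *At most $2k$ rectangles of depth greater than $1/3$ and width greater than $1/(k+1)$ fit in the unit square. If $2k$ fit, they can be listed in an array with 2 rows and $k$ columns so that the widths in each row, and the depths in each column, sum to at most 1.*

**Proof:** The interior of each rectangle contains one of the $2k$ points $(i/3,\,j/(k+1))$, where $i\in\{1,2\}$ and $1\le j\le k$. This proves the first claim. If there are $2k$ rectangles, each contains exactly one point, and we list it in position $(i,j)$. The line $x=i/3$ crosses all rectangles of row $i$, and the line $y=j/(k+1)$ crosses both rectangles of column $j$. ∎

**Complementary rectangles:** For $|u|<1/(k(k+1))$, let
$$
R_k(u)=\Big(\frac12-u,\ \frac1k+u\Big).
$$
We call $u$ its *parameter*. These rectangles satisfy the hypothesis of Lemma 1 and have width at most $1/(k-1)$. Pairs $R_k(u),R_k(-u)$ are modeled on the pairs of size about $1/2\times1/4$ in [4].

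**Lemma 2** *A collection of $2k$ such rectangles fits in the unit square if and only if its parameters can be listed as $u_1,-u_1,\dots,u_k,-u_k$ with $u_1+\dots+u_k=0$.*

**Proof:** Suppose that the rectangles fit, and let $u_{ij}$ be the parameters in the array of Lemma 1. The rows give $\sum_ju_{ij}\le0$ for $i=1,2$. The columns give $u_{1j}+u_{2j}\ge0$ for each $j$. The sum of all parameters is thus both at most 0 and at least 0, so all these inequalities are equalities.

Conversely, order the numbers so that $u_1\le\dots\le u_k$. Their partial sums satisfy $s_0=s_k=0$ and $s_j\le0$. Place
$$
R_k(u_j)\ \text{ at }\ \big[0,\tfrac12-u_j\big]\times\big[\tfrac{j-1}k+s_{j-1},\ \tfrac jk+s_j\big],
$$
$$
R_k(-u_j)\ \text{ at }\ \big[\tfrac12-u_j,1\big]\times\big[\tfrac{j-1}k-s_{j-1},\ \tfrac jk-s_j\big].
$$
Within each of these two families the $y$-intervals are consecutive. It remains to compare $R_k(u_i)$ with $R_k(-u_j)$. If $j\le i$, they are separated in $x$ because $u_j\le u_i$. If $j>i$, the first ends at $y=i/k+s_i$, and the second starts at $y\ge i/k-s_i\ge i/k+s_i$. ∎

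**Pinwheels:** Suppose that $x\ge x'$ and $y\le y'$. Then two copies of $(x,y)$ and two copies of $(x',y')$ fit in a rectangle $(x+x',y+y')$, with equal rectangles in opposite corners.

## 3 The Tall Not Sliced Property in Three Dimensions

A strip packing has the *tall not sliced* property if every item that crosses an integer height is of height at most $\epsilon$. Such a packing can be cut into bins at almost no cost. By Lemma 4 of [6], a 2D instance with Harmonic heights has an almost optimal packing of this kind. Kar, Khan and Rau [15] obtain the property in 3D for the particular packings built in [13]. We show that it cannot be obtained for almost optimal 3D packings in general.

**The instance:** Let $n\ge2$ and $\delta=1/(7n)$. The instance $J_n$ consists of the items
$$
P_i=\big(\tfrac12-i\delta,\ \tfrac12+i\delta,\ 1\big),\qquad 1\le i\le n,
$$
$$
Q_{p,q}=\big(\tfrac12+q\delta,\ \tfrac12-p\delta,\ \tfrac12\big),\qquad 1\le p,q\le n,\quad |p-q|=1 .
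$$
We have $z(J_n)=2n-1$, and Lemma 1 applies with $k=2$.

**Lemma 3** *Every full configuration of $J_n$ contains exactly two $P$-items. They are $P_i$ and $P_{i+1}$ for some $i$, and the configuration also contains $Q_{i+1,i}$.*

**Proof:** In the array of Lemma 1, two $P$-items cannot share a row, and two $Q$-items cannot share a column. So there are two items of each kind, and every row and column contains one of each. Let the $P$-items be $P_i$ and $P_j$ with $i<j$. Some $Q_{p,q}$ shares a row with $P_j$ and a column with $P_i$. This gives $p\ge j$ and $q\le i$. Since $p-q\le1$, we get $q=i$ and $p=j=i+1$. ∎

**Theorem 4** *The instance $J_n$ has only the heights $1$ and $1/2$, and*
$$
\mathrm{Opt}_{(1,1,\infty)}(J_n)\le\frac{n+1}2,\qquad \mathrm{Opt}_{(1,1,1)}(J_n)\ge\frac{7n-4}{12}.
$$
*Hence, for $\epsilon<1/2$, every strip packing of $J_n$ with the tall not sliced property has height at least $7/6-o(1)$ times the optimum.*

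**Proof:** Put the bottom of $P_i$ at height $(i-1)/2$. Use the corner $(0,0)$ for odd $i$ and the corner $(1,1)$ for even $i$. For $1\le i<n$, the $P$-items present between heights $i/2$ and $(i+1)/2$ are $P_a$ and $P_b$, where $\{a,b\}=\{i,i+1\}$ and $a$ is odd. They leave free the disjoint rectangles
$$
\big[0,\tfrac12+b\delta\big]\times\big[\tfrac12+a\delta,1\big]
\quad\text{and}\quad
\big[\tfrac12-a\delta,1\big]\times\big[0,\tfrac12-b\delta\big],
$$
which receive $Q_{a,b}$ and $Q_{b,a}$. This packing has height $(n+1)/2$.

Now consider a packing into $N$ unit cubes. A $P$-item belongs to every cross-section of its cube. By Lemma 3, at most $n/2$ cubes have a full cross-section, and all full cross-sections of one cube contain the same item of height $1/2$. Stacking the cubes and applying (1) gives $2n-1\le3N+n/4$, which is the second bound.

Finally, a tall not sliced packing of height $H$ can be cut into $\lceil H\rceil$ cubes, since all items are tall. ∎

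## 4 The Integrality Gap for 3D Strip Packing

In Section 3 a tall item had two useful partners, and a strip packing could give it both. We now give each tall item $n$ useful partners. There are two families of tall items, and each choice of one member from each family has its own flat items that complete it to a full configuration. The LP uses all $n^2$ choices, each for height $1/n$. A packing can use at most $2n$ of them.

**The instance:** For $0\le i,j<n$ define the *labels*
$$
a_i=1+\frac{i}{4n^2},\qquad b_j=3+\frac{j}{4n},\qquad c_{ij}=a_i+b_j=4+\frac{i+nj}{4n^2}.
$$
All labels are distinct. They lie in $[1,\frac54)$, $[3,\frac{13}4)$ and $[4,\frac{17}4)$, respectively.

For each label $\ell$, the instance $I_n$ has one item with base $R_3(\ell/60)$ and one with base $R_3(-\ell/60)$. These parameters are allowed because $\ell/60<1/12$. The items with labels $a_i$ and $b_j$ have height 1, and those with labels $c_{ij}$ have height $1/n$. Thus $z(I_n)=6n$. Let $C_{ij}$ be the set of six items with labels $a_i$, $b_j$ and $c_{ij}$.

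**Lemma 5** *The full configurations of $I_n$ are exactly the sets $C_{ij}$, and $\mathrm{LP}(I_n)=n$.*

**Proof:** Each parameter occurs only once in $I_n$. By Lemma 2, six items therefore fit if and only if they are the items of three distinct labels, one of which is the sum of the other two.

The sum of two $a$-labels lies in $[2,5/2)$ and is not a label. Any other sum of two labels is at least 5, unless it has the form $a_i+b_j$. This proves the first claim.

Setting $\lambda_{C_{ij}}=1/n$ for all $i,j$ gives a feasible solution of value $n$. No solution is better, since $z(I_n)=6n$ and a configuration has at most six items. ∎

The next lemma is stated for general $k$, as we will use it again.

**Lemma 6** *Suppose that an instance contains items $A_i$ and $B_j$, and items $D_{ij}$ of height $1/n$, for $0\le i,j<n$. Suppose that every full configuration contains exactly one $A_i$, exactly one $B_j$, and the corresponding $D_{ij}$. Then $f\le2$ in every strip packing.*

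**Proof:** Call a pair $(i,j)$ *used* if some full cross-section contains $A_i$ and $B_j$. Charge each used pair to whichever of its two items has the higher bottom, breaking ties arbitrarily.

Suppose that $B_j$ is charged for both $(i,j)$ and $(i',j)$, where $i\ne i'$. Let these pairs occur in full cross-sections at heights $h$ and $h'$, and assume $h<h'$. The bottom of $A_{i'}$ is no higher than that of $B_j$, and hence is at most $h$. Since $A_{i'}$ occupies height $h'$, it also occupies height $h$. Then the full cross-section $S(h)$ contains both $A_i$ and $A_{i'}$, a contradiction. By symmetry, no $A_i$ is charged twice either.

So at most $2n$ pairs are used. The full cross-sections of a pair $(i,j)$ all contain $D_{ij}$, so their heights have measure at most $1/n$. ∎

We next show that a very coarse rounding is essentially optimal for $I_n$.

**Lemma 7** *The items of $I_n$ can be enlarged to six types of boxes so that the enlarged instance has a packing of height at most $6n/5+4$.*

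**Proof:** Measure depths and widths in units of $1/60$. An item with base $R_3(s/60)$ has depth $30-s$ and width $20+s$. Its *type* is the integer $t\in\{\pm1,\pm3,\pm4\}$ nearest to $s$. Enlarge its base to
$$
\big(30.25-t,\ 20.25+t\big).
$$
Items of one type have equal heights, and their total height is $n$. We use the following four patterns.

| Types in the pattern | Weight |
|---|---|
| $-4,\ -3,\ -3,\ 4,\ 4$ | $3/10$ |
| $-4,\ -1,\ -1,\ 3,\ 3$ | $1/2$ |
| $-4,\ 1,\ 1,\ 1,\ 1$ | $1/5$ |
| $1,\ -3,\ -3,\ 4,\ 4$ | $1/5$ |

In the first three patterns, type $-4$ takes a band of width $16.25$ and leaves a free rectangle $(60,\,43.75)$. The other four bases form a pinwheel of size $(59.5,\,41.5)$, $(58.5,\,42.5)$ and $(58.5,\,42.5)$, respectively. In the last pattern, the types $1,-3,-3$ placed side by side fit in $(33.25,\,55.75)$, and the types $4,4$ fit in $(26.25,\,48.5)$. These two depths sum to $59.5$. So all four patterns are feasible.

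The weights sum to $6/5$, and each type occurs with total weight exactly 1. For a pattern of weight $w$, reserve a block of height $wn+1$ containing five vertical columns with the given bases. Fill the columns of each type one after another, closing a column once its contents have height at least $wn$. No column overflows, because items have height at most 1. All items are packed, because the values $wn$ sum to $n$ over the columns of each type. ∎

**Theorem 8** *For every $n$ we have $\mathrm{LP}(I_n)=n$ and*
$$
\frac{6n-2}5\ \le\ \mathrm{Opt}_{(1,1,\infty)}(I_n)\ \le\ \frac{6n}5+4 .
$$
*In particular, the configuration LP for 3D strip packing has asymptotic integrality gap at least $6/5$.*

**Proof:** Let $A_i$, $B_j$ and $D_{ij}$ be the items with positive parameter and labels $a_i$, $b_j$ and $c_{ij}$. By Lemma 5 they satisfy the hypothesis of Lemma 6. Inequality (1) then gives $6n\le5H+2$ for every packing of height $H$. The remaining claims are Lemmas 5 and 7. ∎

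**Consequence for Round-and-Approx:** Consider a bin packing instance with large items that can be enlarged to a constant number of types and then packed in $\rho\cdot\mathrm{LP}$ bins. The method of [3, 5] first samples $(\ln\rho)\,\mathrm{LP}$ configurations. This leaves at most about a $1/\rho$ fraction of each type, and these items fit in about $\mathrm{LP}$ further bins. Hence $\mathrm{Opt}\le(1+\ln\rho+o(1))\,\mathrm{LP}$.

By Lemma 7, $I_n$ satisfies the corresponding hypothesis for strips with $\rho=6/5+o(1)$. The conclusion would be a packing of height less than $1.183\,n$ for large $n$, and Theorem 8 shows that there is none. So no change to the sampling procedure can recover the bound $1+\ln\rho$ for this LP.

## 5 Narrow Items

Suppose now that all widths are at most $1/m$. The Harmonic transformation increases such a width by a factor of at most $1+1/m$. Thus $T_\infty$ can be replaced by $1+1/m$ in the analyses of [6, 11]. More precise values are given in [11], namely $1.423$, $1.302$ and $1.234$ for $m=2,3,4$. The analysis in [11] bounds a weight function on each cross-section separately, so these numbers bound the integrality gap as well.

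We prove lower bounds with about half this excess. Throughout, $k=m+1\ge3$ is fixed, so that the rectangles $R_k(u)$ have width at most $1/m$.

**Encoding a set system:** Let $\mathcal E$ be a family of distinct $(k-1)$-element subsets of a set $V$. We call the members of $V\cup\mathcal E$ *objects*, and write $\mathbf 1_e\in\mathbb Z^V$ for the indicator vector of $e$. We label the objects by the usual greedy construction of integers without short linear relations.

**Lemma 9** *In polynomial time one can assign to each object $w$ two rectangles $R_k(u_w)$ and $R_k(-u_w)$ with the following properties.*

*(i) For each $e\in\mathcal E$, the $2k$ rectangles of $e$ and of its elements fit in the unit square.*

*(ii) Any $2k$ distinct rectangles that fit are those of the objects in $F\cup U$, where $\emptyset\ne F\subseteq\mathcal E$, $U\subseteq V$ and $|F|+|U|=k$. Moreover, $U$ is the support of $\sum_{e\in F}\pm\mathbf 1_e$ for some choice of signs.*

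**Proof:** We first choose a vector $g\in\mathbb Z^V$ with positive entries such that $\langle r,g\rangle\ne0$ for every nonzero $r\in\mathbb Z^V$ with $\|r\|_1\le k^2$. If the entries are chosen one at a time, at most $k^2(2|V|+1)^{k^2}$ values are forbidden at each step. So this takes polynomial time and gives polynomially bounded entries.

Put $\chi_v=\mathbf 1_{\{v\}}$ for $v\in V$ and $\chi_e=-\mathbf 1_e$ for $e\in\mathcal E$. Define
$$
u_w=\frac{\langle\chi_w,g\rangle}{k^3\,\|g\|_\infty}.
$$
Then $|u_w|\le(k-1)/k^3<1/(k(k+1))$. Property (i) follows from Lemma 2, because $u_e+\sum_{v\in e}u_v=0$.

The vectors $\pm\chi_w$ are all distinct and have $\ell_1$-norm less than $k$. By the choice of $g$, the parameters $\pm u_w$ are all distinct too. By Lemma 2, any $2k$ rectangles that fit therefore belong to $k$ distinct objects, and $\sum\sigma_wu_w=0$ over these objects for some signs $\sigma_w$. The choice of $g$ gives $\sum\sigma_w\chi_w=0$. Splitting the objects into $F\subseteq\mathcal E$ and $U\subseteq V$, we get
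$$
\sum_{e\in F}\sigma_e\mathbf 1_e=\sum_{v\in U}\sigma_v\mathbf 1_{\{v\}} .
$$
The right side has support $U$. Since $|F|+|U|=k$, this also shows that $F\ne\emptyset$. ∎

Call an element *private* if it lies in exactly one set of $\mathcal E$. In (ii), $U$ contains all private elements of the sets in $F$.

**Theorem 10** *For every $m\ge2$, the configuration LP has asymptotic integrality gap at least $1+1/(2m+1)$ on instances with all widths at most $1/m$.*

**Proof:** Theorem 8 covers $m=2$, so let $k\ge4$. Take elements $\alpha_i$ and $\beta_j$ for $0\le i,j<n$. Let $e_{ij}$ consist of $\alpha_i$, $\beta_j$ and $k-3$ private elements, and apply Lemma 9 to these sets. Give height 1 to the rectangles of the $\alpha_i$ and $\beta_j$, and height $1/n$ to all others. The resulting instance $I$ has $z(I)=2kn$. Using each configuration from (i) with value $1/n$ shows that $\mathrm{LP}(I)=n$.

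Consider a full configuration, with $F$ and $U$ as in (ii). Counting the sets in $F$ and their private elements gives $(k-2)|F|\le k$. So either $|F|=1$, or $k=4$, $|F|=2$ and $U$ contains no $\alpha_i$ or $\beta_j$. The second case is impossible, since some $\alpha_i$ or $\beta_j$ lies in exactly one of the two sets of $F$ and so belongs to $U$.

Hence every full configuration comes from a single $e_{ij}$ and its elements. Lemma 6 applies, with one item of each of the objects $\alpha_i$, $\beta_j$ and $e_{ij}$ as $A_i$, $B_j$ and $D_{ij}$. By (1), every packing has height at least $(2kn-2)/(2k-1)$. Finally, $2k/(2k-1)=1+1/(2m+1)$. ∎

We now show that for large $m$ almost the same bound holds for all polynomial time algorithms. The starting point is a known form of the hardness of independent set [1, 10]. We include its derivation because we need bounded degree and perfect completeness together.

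**Lemma 11** *For every $\eta>0$ there is a $\Delta\ge1$ for which the following is NP-hard. Given a graph $G$ of maximum degree at most $\Delta$ and a partition of its vertices into $n$ cliques, distinguish the case that $G$ has an independent set of size $n$ from the case that all its independent sets have size at most $\eta n$.*

**Proof:** We use two published facts.

- For some $\gamma>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied, even if each variable occurs in five clauses [9].
- Suppose that the nontrivial normalized eigenvalues of a regular multigraph have absolute value at most $\theta$. Then at most a $(\beta+\theta)^t$ fraction of its $t$-step walks stay inside any given vertex set of density $\beta$. For fixed $\theta>0$, such multigraphs of constant degree can be constructed in polynomial time (see [12]).

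Take such a multigraph on the clauses with $\theta=\gamma/2$, and fix $t$ with $(1-\gamma/2)^t\le\eta$. Let $n$ be the number of $t$-step walks. For each walk, $G$ has a clique whose vertices are the assignments to the variables of its clauses that satisfy all these clauses. We may assume that no clique is empty, as otherwise the formula is unsatisfiable. We also join any two vertices that disagree on a variable. Each variable occurs in a bounded number of walks, so the degree is bounded.

A satisfying assignment gives an independent set of size $n$. Conversely, the members of an independent set extend to a common assignment, and their walks stay inside the set of clauses that it satisfies. If this set has density at most $1-\gamma$, there are at most $\eta n$ such walks. ∎

**The reduction:** We turn vertices into sets so that independent vertices give disjoint sets. Most of these sets are not used in any solution, and their rectangles would dilute the gap. To make them negligible, we add to all sets of a clique a large common block of padding elements.

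Let $0<\eta<1/7$, let $\Delta$ be as in Lemma 11, and put $K=(\Delta+1)(2\Delta+1)$. Let $k\ge K/\eta+1$ and $p=k-2\Delta-1$, so that $p\ge k/2$. For each vertex $v$ of $G$ we form a set $e(v)$ of size $k-1$ from

- a block of $p$ *padding* elements, shared by exactly the vertices in the clique of $v$;
- the edges of $G$ incident with $v$, each regarded as an element;
- $2\Delta-\deg(v)\ge\Delta$ further private elements.

Let $I$ be the set of rectangles given by Lemma 9 for this set system. Let $M$ be the number of objects, and put $\mu=M/k$. The graph has at most $(\Delta+1)n$ vertices, so at most $Kn$ objects are not padding elements. Also $\mu\ge np/k\ge n/2$.

**Lemma 12** *If $G$ has an independent set of size $n$, then $\mathrm{Opt}_{(1,1)}(I)\le(1+\eta/k)\mu+1$. If all independent sets have size at most $\eta n$, then $\mathrm{Opt}_{(1,1)}(I)\ge\big(1+\frac{1-4\eta}{2k}\big)\mu$.*

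**Proof:** An independent set of size $n$ gives $n$ disjoint sets $e(v)$. By Lemma 9(i) they yield $n$ full bins, which hold the rectangles of $nk$ objects, including all padding elements. In particular, $n\le\mu$.

The two rectangles of any remaining object have depths that sum to 1, so together they fit in a band of width $1/(k-1)$. We pack $k-1$ such bands per bin. The number of bins is at most
$$
n+\frac{M-nk}{k-1}+1=\mu+\frac{M-nk}{k(k-1)}+1\le\mu+\frac{Kn}{k(k-1)}+1\le\Big(1+\frac\eta k\Big)\mu+1 .
$$

For the second claim, fix a packing. By Lemma 9(ii), each full bin holds both rectangles of $k$ objects. So at most $Kn/k\le\eta n$ full bins contain no padding element.

Consider a full bin that does contain one, with $F$ and $U$ as in Lemma 9(ii). The elements of a padding block lie in the same sets, so $U$ contains the whole block. It also contains at least $\Delta$ further private elements for each set in $F$. Hence
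$$
p+2\Delta+1=k\ge p+(\Delta+1)|F|,
$$
which forces $|F|=1$. The bin therefore holds the rectangles of one set $e(v)$ and of all its elements.

Different bins of this kind share no object, so their vertices $v$ are distinct and pairwise non-adjacent. Thus there are at most $\eta n$ of them, and at most $2\eta n\le4\eta\mu$ full bins in total. If the packing has $N$ bins, counting rectangles gives $2k\mu\le(2k-1)N+4\eta\mu$. So $N\ge\big(1+\frac{1-4\eta}{2k-1}\big)\mu$, which implies the claim. ∎

**Theorem 13** *For every $\epsilon\in(0,1)$ there is an $m_0$ such that the following holds for each fixed $m\ge m_0$. Unless $P=NP$, no polynomial time algorithm for 3D strip packing with widths at most $1/m$ has asymptotic approximation ratio at most $1+(1-\epsilon)/(2m)$. This holds even if all heights equal 1, that is, for 2D bin packing.*

**Proof:** Take $\eta=\epsilon/7$, $m_0=\lceil K/\eta\rceil$ and $k=m+1$. Give all rectangles of $I$ height 1. Pushing the items of a strip packing down puts their bottoms at integer heights, so the optimum height equals $\mathrm{Opt}_{(1,1)}(I)$.

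This optimum is at least $\mu\ge n/2$, which we can make larger than any constant by taking disjoint copies of $G$. As $\mu$ grows, the ratio of the two bounds in Lemma 12 tends to
$$
1+\frac{1-6\eta}{2k+2\eta}\ >\ 1+\frac{1-7\eta}{2(k-1)}=1+\frac{1-\epsilon}{2m},
$$
where the inequality uses $\eta k\ge1$. An algorithm with the stated ratio would therefore distinguish the two cases of Lemma 11. ∎

## 6 Concluding Remarks

Slicing is asymptotically free when the base of the strip is a segment, and we have shown that it can gain a factor of $6/5$ when the base is a square. This is a limit on analyses that use the configuration LP. It is not a hardness result, and it leaves open whether Round-and-Approx can be applied to a stronger relaxation that keeps track of which tall items stand together. We do not know whether $6/5$ is the exact gap.

For widths at most $1/m$, both the gap and, assuming $P\ne NP$, the best polynomial time ratio lie between $1+(1/2-o(1))/m$ and $1+1/m$. Theorem 13 needs $m$ to be large, so we do not claim that it improves the constant of [8] for unrestricted instances. It would be interesting to know whether some algorithm actually halves the excess of the Harmonic algorithm on narrow items.
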